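# Global Linear Convergence of Alternating Projections for Nonnegative Low Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the alternating projection method (AP) for nonnegative low rank matrix approximation and its tangent space version (TAP), due to Song, Ng and Jiang. Known linear convergence results require an input close to a feasible point at which an angle condition holds. We remove both requirements. For every input, both methods converge to a nonnegative matrix of rank at most $r$. AP always converges linearly. TAP converges linearly except possibly when its limit has a zero row, a zero column and rank below $r$, all at once, and a safeguard costing one more matrix product removes this exception. These results hold although the two constraint sets need not be subtransversal. We also prove explicit error bounds of optimal order in the iteration count, and a sharp local estimate of the distance from the limit to a best approximation.

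## 1 Introduction

Images, word counts and discretized probability densities are stored as nonnegative matrices, and it is often desirable to compress them without creating negative entries. Nonnegative matrix factorization [3] does this by constraining the signs of two factors. Song and Ng [2] proposed to constrain only their product:
$$
\min\{\|A-X\| : X\ge 0,\ \operatorname{rank}X\le r\}. \tag{1}
$$
Here $A$ is a nonnegative $m\times n$ matrix and $\|\cdot\|$ is the Frobenius norm. We write $\pi(A)$ for any minimizer. Their method, AP, alternates a truncated singular value decomposition (SVD) with the removal of negative entries. Song, Ng and Jiang [1] inserted a projection onto a tangent space, after which only an SVD of size $2r$ is needed. A variant of the resulting method, TAP, is used in kinetic simulations [4].

The main theorem of [1] is local. Let $P$ be a nontangential feasible point of rank $r$, let $\sigma(P)$ be the cosine of the angle there, and let $\sigma(P)<c<1$ and $\epsilon>0$. The theorem states that for $A$ close enough to $P$, the TAP iterates converge and
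$$
\|X_\infty-\pi(A)\|\le\epsilon\|A-\pi(A)\|,\qquad
\|X_k-X_\infty\|\le \mathrm{const}\cdot c^k\|A-\pi(A)\|. \tag{2}
$$
Its proof builds on the theory for smooth manifolds [5], [6]; see [7] for a recent treatment of inexact methods in that setting. However, the nonnegative orthant is a smooth manifold near $P$ only if $P$ is entrywise positive. In that case one truncated SVD already solves (1).

Results for nonsmooth sets do apply on the boundary of the orthant. Local linear convergence holds under transversality and related angle conditions [8], [9], also for inexact projections [10], [11]. Budzinskiy [11] shows in addition that the limit is quasioptimal. He tests his methods on (1), but leaves the analysis of this application open. Without an angle condition, Łojasiewicz inequalities give convergence results for exact or proximally regularized projections [12]–[14]. The rates so obtained depend on an unspecified exponent and are in general sublinear.

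### 1.1 The Contribution

We prove three results.

1. **Global linear convergence** (Theorem 3.1). AP, TAP and a safeguarded TAP converge to a feasible point for every $A$. The convergence is linear, apart from one degenerate case for unmodified TAP, in which we prove convergence only.
2. **Explicit bounds** (Theorem 3.2). For AP and safeguarded TAP, the negative part of the $k$th iterate is $O(1/k)$ and its distance to the limit is $O(1/\sqrt k)$, uniformly over $\|A\|\le1$. Both orders are optimal. The same bounds hold for TAP under a condition that can be checked after the first SVD.
3. **Local theory at every feasible point of rank $r$** (Theorem 3.3). We determine the transversal points. We also show that the first estimate in (2) does not extend to the boundary of the orthant, and we replace it by a sharp one.

To our knowledge, no linear rate from arbitrary inputs was known for either AP or TAP. It does not follow from local regularity of the two sets, which fails in Section 4.1. Our proof uses a property of the trajectory instead: the Gram matrices $X_kX_k^T$ and $X_k^TX_k$ increase entrywise, up to summable errors. This prevents a slow approach to a degenerate point.

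Section 2 describes the methods, Section 3 contains the analysis, and Section 4 gives examples showing sharpness. Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Nonnegative Low Rank Matrix Approximation

Throughout, $A\ge0$ is nonzero, $p=\min(m,n)$ and $1\le r\le p$. As in [1], $\mathcal M_r$ is the manifold of matrices of rank $r$, $\mathcal M_n$ is the nonnegative orthant, and $\mathcal M_{rn}=\mathcal M_r\cap\mathcal M_n$. A global statement requires the closed set
$$
\mathcal F=\{X\ge0:\operatorname{rank}X\le r\},
$$
which agrees with $\mathcal M_{rn}$ near each point of $\mathcal M_{rn}$.

We write $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ for the singular values, $\|X\|_2$ for the spectral norm, and $X^\dagger$ for the pseudoinverse. For $X\ne0$, $\tau(X)$ is the smallest positive singular value.

Let $\pi_1(X)$ be an SVD of $X$ truncated to $r$ terms, with ties broken arbitrarily. It is a nearest matrix of rank at most $r$. Let $\pi_2(X)=\max(X,0)$, taken entrywise.

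### 2.1 Projections Based on Tangent Spaces

Let $X_k=U_k\Sigma_kV_k^T$ be an SVD of the current iterate, where $U_k$ and $V_k$ have $r$ orthonormal columns. Put
$$
T_k=\{U_kB^T+CV_k^T: B\in\mathbb R^{n\times r},\ C\in\mathbb R^{m\times r}\}.
$$
If $X_k$ has rank $r$, this is the tangent space of $\mathcal M_r$ at $X_k$. If the rank is smaller, any choice of $U_k,V_k$ is allowed. Denote by $P_L$ the orthogonal projection onto a subspace $L$. All the methods considered have the form
$$
X_1=\pi_1(A),\qquad Y_k=\pi_2(X_k),\qquad X_{k+1}=\pi_1(P_{L_k}Y_k),\qquad L_k\supseteq T_k. \tag{3}
$$
We measure their progress by
$$
N_k=Y_k-X_k\ge0,\qquad \delta_k=\|N_k\|,\qquad g_k=\|P_{T_k}N_k\|,\qquad E_k=\sum_{l\ge k}\delta_l^2 .
$$

Call a step *exact* if $L_k=\mathbb R^{m\times n}$ and *plain* if $L_k=T_k$. Let $Q_k$ and $\hat Q_k$ be orthonormal bases of the ranges of $(I-U_kU_k^T)Y_kV_k$ and $(I-V_kV_k^T)Y_k^TU_k$. The implementation in [1] uses the factorization
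$$
P_{T_k}Y_k=\begin{pmatrix}U_k&Q_k\end{pmatrix}
\begin{pmatrix}U_k^TY_kV_k&U_k^TY_k\hat Q_k\\ Q_k^TY_kV_k&0\end{pmatrix}
\begin{pmatrix}V_k&\hat Q_k\end{pmatrix}^T. \tag{4}
$$
A *completed* step replaces the zero block by $Q_k^TY_k\hat Q_k$. This is (3) with $L_k$ equal to the sum of $T_k$ and the space of matrices $Q_kC\hat Q_k^T$. The same pattern of enlarging the bases, projecting and truncating appears in the integrator of Ceruti, Kusch and Lubich [15].

AP takes exact steps and TAP takes plain steps. The third method is the following.

> **Algorithm 1: Safeguarded TAP (STAP).**
> Set $X_1=\pi_1(A)$. For $k=1,2,\dots$, take a plain step if $\sigma_r(X_k)\ge4\delta_k$, and a completed step otherwise.

A plain step costs $4mnr+O((m+n)r^2)$ flops once $Y_k$ is available [1]. A completed step adds $2mnr$ to the leading term, and its SVD still has size at most $2r$.

## 3 The Convergence Analysis

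We say that $X_k$ converges *linearly* if $\|X_k-X_\infty\|\le Cc^k$ for some $C$ and some $c<1$, which may depend on the sequence. Our main result is the following.

**Theorem 3.1.** *For every $A$ and $r$, every sequence of the form (3) converges to a matrix $X_\infty\in\mathcal F$. Moreover:*

1. *For AP and STAP, the convergence is always linear.*
2. *For TAP, the convergence is linear if $X_\infty$ has rank $r$, or has no zero row, or has no zero column.*

The rate $c$ cannot be chosen independently of $A$. The next theorem gives bounds that are uniform.

**Theorem 3.2.** *For AP and STAP, and for all $A$ and $k$,*
$$
\delta_k\le\frac{64p\|A\|}{k},\qquad
\|X_k-X_\infty\|\le25\sqrt{p\|A\|\delta_k}\le\frac{200p\|A\|}{\sqrt k}, \tag{5}
$$
$$
\|X_\infty-\pi(A)\|\le140\sqrt{\frac{p\|A\|}{\tau(\pi(A))}}\ \|A-\pi(A)\|. \tag{6}
$$
*The same holds for TAP, which then coincides with STAP, provided that*
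$$
\sigma_r(A)\ge30\sqrt{p\|A\|\delta_1}. \tag{7}
$$

Condition (7) does not require $A$ to be close to a matrix of rank $r$.

For $P\in\mathcal M_{rn}$, let $T$ be the tangent space of $\mathcal M_r$ at $P$, and define
$$
\sigma_+(P)=\max\{\|N-P_TN\|: N\ge0,\ \langle N,P\rangle=0,\ \|N\|\le1\}.
$$
This is the normal cone constant of [8] for our two sets. They are transversal at $P$ exactly when $\sigma_+(P)<1$.

**Theorem 3.3.** *Let $P\in\mathcal M_{rn}$ be arbitrary. There are $\xi,C>0$ such that, for $\|A-P\|\le\xi$, each of the three methods converges linearly to a point $X_\infty\in\mathcal M_{rn}$, and*
$$\|X_\infty-\pi(A)\|\le C\|A-\pi(A)\|.$$

*We have $\sigma_+(P)<1$ if and only if $P$ has no zero row or has no zero column. In that case, given $\epsilon>0$ and $\sigma_+(P)<c<1$, the radius $\xi$ can be chosen so that*

1. $\|X_\infty-\pi(A)\|^2\le(1+\epsilon)\big(\|A-\pi(A)\|^2-\|A-\pi_1(A)\|^2\big)$,
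2. $\|X_k-X_\infty\|\le\dfrac{2c^{k-1}}{1-c}\,\delta_1\le\dfrac{2c^{k-1}}{1-c}\,\|A-\pi(A)\|$.

If $P$ is entrywise positive, the right side of item 1 vanishes for small $\xi$, and we recover (2). In general the factor $1+\epsilon$ cannot be replaced by a constant below $1$; see Section 4.2. Once transversality is known, item 2 follows the familiar mechanism of [8], [10], [11]. We include it for comparison with (2).

We now state the lemmas. The transpose of a sequence (3) is a sequence (3) for $A^T$, with the same $\delta_k$ and $g_k$. Hence each statement about rows has a counterpart for columns. Define
$$
H_k=P_{L_k}N_k,\qquad S_k=N_k-H_k,\qquad R_k=X_k+H_k-X_{k+1},\qquad \Gamma_k=X_kX_k^T,
$$
so that $X_{k+1}=Y_k-S_k-R_k$.

**Lemma 3.4.** *Every step of (3) satisfies*
$$
\|S_k\|^2+\|R_k\|^2\le\delta_k^2,\qquad \|X_{k+1}-X_k\|\le2\delta_k,\qquad \|X_{k+1}\|^2\le\|X_k\|^2-\delta_k^2, \tag{8}
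$$
$$
\Gamma_{k+1}-\Gamma_k=N_kY_k^T+Y_kN_k^T+F_k,\qquad \|F_k\|_2\le3\delta_k^2. \tag{9}
$$

In particular, $\delta_k\le\|X_k\|\le\|A\|$ and $E_1\le\|A\|^2$. If some $\delta_k$ vanishes, the sequence is constant from then on. The first two terms on the right of (9) are entrywise nonnegative, and this yields convergence.

**Lemma 3.5.** *Every sequence (3) converges to some $X_\infty\in\mathcal F$, and for all $k,i,i'$,*
$$
(X_kX_k^T)_{ii'}\le(X_\infty X_\infty^T)_{ii'}+3E_k. \tag{10}
$$

Call step $k$ a *descent step* if
$$
\delta_{k+1}^2+\|Y_{k+1}-Y_k\|^2\le\delta_k^2-\tfrac12g_k^2. \tag{11}
$$

**Lemma 3.6.** *Exact and completed steps are descent steps. A plain step is a descent step if $\sigma_r(X_k)\ge4\delta_k$. If $\sigma_r(X_k)\ge4\delta_k>0$, plain and exact steps also satisfy*
$$
\delta_{k+1}\le\|N_k-P_{T_k}N_k\|+\frac{2g_k^2}{3\sigma_r(X_k)}. \tag{12}
$$

The next lemma gives a global Łojasiewicz inequality whose constant does not involve $\sigma_r(X_k)$.

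**Lemma 3.7.** *Fix $k$ and omit it from the notation. Let $x_i^T$ and $\nu_i^T$ be the rows of $X$ and $N$. Let a subscript $J$ denote restriction to a set $J$ of columns. Then*
$$
\|\nu_i\|^2\le\|V^T\nu_i\|\,\|x_i\|\le g\|x_i\|, \tag{13}
$$
$$
\Big(\sum_i\|\nu_i\|^2\|x_{i,J}\|^2\Big)^{1/2}\le g\|X_J\|+2\delta^2, \tag{14}
$$
$$
\delta^3\le16p\|A\|\,g^2. \tag{15}
$$

We combine it with the usual summation argument, as in [12]–[14].

**Lemma 3.8.** *Let $k\le l\le\infty$ and $K>0$. Suppose that each step $j$ with $k\le j<l$ is a descent step and satisfies $\delta_j^3\le Kg_j^2$. Then, for these $j$,*
$$
\delta_j^2\le4K(\delta_j-\delta_{j+1}), \tag{16}
$$
*and $\|X_l-X_k\|\le2\delta_k+4\sqrt{2K\delta_k}$. If $l=\infty$, then also $E_k\le4K\delta_k$.*

The next lemma is an approximate form of Fejér monotonicity (see [17] for the convex case). Inequality (17) is a form of the curvature estimate of Wei, Cai, Chan and Leung [16].

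**Lemma 3.9.** *Let $W\in\mathcal F$ be nonzero. If $X^TB=0$ and $BX^T=0$, then*
$$
|\langle B,W\rangle|\le\|B\|\,\|X-W\|^2/\tau(W). \tag{17}
$$
*For every sequence (3), the distances $d_k=\|X_k-W\|$ satisfy*
$$
d_{k+1}^2\le d_k^2-\delta_k^2-2\langle N_k,W\rangle+7\delta_kd_k^2/\tau(W). \tag{18}
$$

The last two lemmas are the source of the linear rate. In the first, (10) allows us to replace $\|A\|$ in (15) by a multiple of $\sqrt{E_k}$, which tends to zero.

**Lemma 3.10.** *If all but finitely many steps are descent steps, there is a constant $C$ such that $E_k\le C\delta_k^2$ for all large $k$.*

**Lemma 3.11.** *The same conclusion holds for every sequence (3) whose limit has no zero row or has no zero column.*

We can now prove the theorems.

*Proof of Theorem 3.1.* Convergence is Lemma 3.5. By Lemma 3.6, all steps of AP and STAP are descent steps. So are all late steps of TAP when $X_\infty$ has rank $r$, because $\delta_k\to0$. Thus, in every case listed, Lemma 3.10 or Lemma 3.11 gives a constant $C>1$ such that
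$$
E_{k+1}=E_k-\delta_k^2\le(1-1/C)E_k
$$
for large $k$. Hence $\delta_k\le\sqrt{E_k}$ decays geometrically. By (8), so does $\|X_k-X_\infty\|\le2\sum_{l\ge k}\delta_l$. ∎

*Proof of Theorem 3.2.* By (15), Lemma 3.8 applies with $K=16p\|A\|$ to any run of descent steps from $k$ to $l$. Since $\delta_k\le\|A\|$ and $2+4\sqrt{32}<25$, it gives
$$
\|X_l-X_k\|\le25\sqrt{p\|A\|\delta_k}. \tag{19}
$$

Consider TAP under (7), and put $\mu=\sqrt{p\|A\|\delta_1}$. If the steps before $k$ are descent steps, then $\delta_k\le\delta_1\le\mu$. Since $\sigma_r(X_1)=\sigma_r(A)$, (19) gives
$$
\sigma_r(X_k)\ge\sigma_r(A)-25\mu\ge4\delta_k.
$$
By induction, TAP coincides with STAP. So all steps are descent steps in every case covered by the theorem.

While $\delta_{j+1}>0$, (16) implies $1/\delta_{j+1}\ge1/\delta_j+1/(4K)$. As $\delta_1\le4K$, we obtain $\delta_k\le4K/k$. Together with (19), this proves (5).

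For (6), take $W=\pi(A)$ and $\tau=\tau(W)$. We have $W\ne0$, since keeping one positive entry of $A$ gives a better approximation than $0$. Also $\tau\le\|W\|\le\|A\|$, since $\mathcal F$ is a cone. Moreover,
$$
d_1\le\|X_1-A\|+\|A-W\|\le2\|A-W\|.
$$
By (18), $d_{k+1}\le d_k$ whenever $\delta_k\ge7d_k^2/\tau$. If this condition holds for all $k$, then $\|X_\infty-W\|\le d_1$. Otherwise, let $k$ be the first index at which it fails. Then $d_k\le d_1$, and (19) yields
$$
\|X_\infty-W\|\le\big(1+25\sqrt{7p\|A\|/\tau}\big)d_1.
$$
Since $2(1+25\sqrt7)<140$, (6) follows. ∎

*Proof of Theorem 3.3.* Since $A\ge0$,
$$
\delta_1\le\|A-X_1\|\le\|A-\pi(A)\|\le\xi. \tag{20}
$$
So (7) holds for small $\xi$, and by (19) all iterates lie within $O(\sqrt\xi)$ of $P$. In particular, $X_\infty$ has rank $r$. The matrix $W=\pi(A)$ also has rank $r$, with $\tau=\tau(W)\ge\sigma_r(P)-2\xi$. The first assertion now follows from Theorems 3.1 and 3.2.

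Next, $\sigma_+(P)=1$ exactly when some nonzero $N\ge0$ is orthogonal to $T$, that is, when $P^TN=0$ and $NP^T=0$. There is no cancellation in these products. They therefore vanish exactly when each positive entry of $N$ lies in both a zero row and a zero column of $P$. This proves the characterization.

Now let $\sigma_+(P)<c<1$. For small $\xi$, every iterate is positive wherever $P$ is, so $\langle N_k,P\rangle=0$. Also $P_{T_k}\to P_T$ uniformly in $k$ as $\xi\to0$. Hence (12) gives $\delta_{k+1}\le c\delta_k$ for all $k$ when $\xi$ is small. Item 2 follows from (8) and (20).

For item 1, apply (17) with $X=X_1$ and $B=A-X_1$:
$$
\|A-W\|^2-\|A-X_1\|^2=d_1^2-2\langle A-X_1,W\rangle\ge(1-2\xi/\tau)\,d_1^2.
$$
On the other hand, (18) gives
$$
\|X_\infty-W\|^2\le d_1^2\prod_k\Big(1+\frac{7\delta_k}{\tau}\Big)\le d_1^2\exp\Big(\frac{7\xi}{(1-c)\tau}\Big).
$$
Item 1 follows by taking $\xi$ small. ∎

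## 4 Examples

Both examples apply to all three methods.

### 4.1 The Orders in (5) Are Optimal

Let $r=2$, and for small $t>0$ put
$$
A_t=\begin{pmatrix}2&1&t\\1&2&0\\0&t&0\end{pmatrix}.
$$
A matrix $\begin{pmatrix}M&b\\ c^T&d\end{pmatrix}$ with an invertible $2\times2$ block $M$ has rank two exactly when $d=c^TM^{-1}b$. For the blocks of $A_t$, this value is $-t^2/3$. Hence
$$
\delta_1\le\|A_t-X_1\|\le t^2/3,
$$
and (7) holds for small $t$.

By continuity, there is $\eta>0$, independent of $t$, such that $t^{-2}c^TM^{-1}b<0$ for all matrices within $\eta t$ of $A_t$. Therefore $\operatorname{dist}(A_t,\mathcal F)\ge\eta t$. The distance to the intersection is thus not bounded by a multiple of the distances to the two sets. In other words, subtransversality fails at $A_0\in\mathcal M_{rn}$.

By (11), $\sum_j\|Y_{j+1}-Y_j\|^2\le\delta_1^2$, so $\|Y_k-Y_1\|\le\sqrt k\,\delta_1$. It follows that
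$$
\|X_k-A_t\|\le(\sqrt k+3)\,t^2/3\le2\sqrt k\,t^2.
$$
For a given large $k$, choose $t=\eta/(4\sqrt k)$. Then
$$
\|X_k-X_\infty\|\ge\eta t-2\sqrt k\,t^2=\frac{\eta^2}{8\sqrt k}.
$$
By (5), $\delta_k$ is then at least a constant multiple of $1/k$. So both orders in (5) are optimal. Each of these sequences converges linearly, but no bound $Cc^k$ holds uniformly near $A_0$.

### 4.2 The Constant in Theorem 3.3 Is Optimal

We construct transversal points $P$ near which the ratio $\|X_\infty-\pi(A)\|/\|A-\pi(A)\|$ is almost $1$.

**Construction.** Let $q\ge3$, let $h$ be the $q$th part of a right angle, and let $0<\omega\le1/3$. Put $u_j=(-\sin jh,\cos jh)^T$ for $1\le j\le q$. With $\mathbf 1$ the vector of ones, choose $B\in\mathbb R^{3\times2}$ such that
$$
B^T\mathbf 1=0,\qquad B^TB=I-\sum_j\omega^ju_ju_j^T.
$$
Let $V\in\mathbb R^{(q+3)\times3}$ have the rows $(\omega^{j/2}u_j^T,\,0)$, followed by the block $(B,\ \mathbf 1/\sqrt3)$. Its columns are orthonormal.

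For $z\in\mathbb R^2$, write $v(z)=V(z^T,4)^T$. The last three entries of $v(z)$ are positive when $\|z\|\le2$, and all entries are positive when $z=(-1,1)^T$. So the range of $V$ has a basis of positive vectors. Let $P$ have these three vectors as rows, followed by a zero row. Then $P$ has rank $r=3$ and no zero column.

Let $e_i$ denote the coordinate vectors, and put $b=B(B^TB)^{-1}e_1$. Then $\|b\|^2\le\min\{2,(1-2\omega)^{-1}\}$. Let $a$ be obtained from $v(0)$ by adding $b$ to its last three entries. Then
$$
a\ge0,\qquad VV^Ta=v(e_1),\qquad \|a-v(0)\|=\|b\|.
$$
We take $A_t=P+te_4a^T$ and let $t\downarrow0$.

**The best approximation.** The matrix $P+te_4v(0)^T$ is feasible. Hence $(\pi(A_t)-P)/t$ is bounded, and each cluster point $\Xi$ satisfies $\|\Xi-e_4a^T\|\le\|b\|$. Also $\Xi\in T$, so its last row is a nonnegative vector of the form $V(z^T,\lambda)^T$. Since $u_q=-e_1$, we have $\langle z,e_1\rangle\le0$. Among vectors with this property, $v(0)$ is the unique one nearest to $a$. Thus $\Xi=e_4v(0)^T$, and
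$$
\pi(A_t)=P+te_4v(0)^T+o(t). \tag{21}
$$

**The iterates.** The projection $\pi_1$ is differentiable at $P$, with derivative $P_T$ [6]. Here $P_T(e_4y^T)=e_4(VV^Ty)^T$. Induction on $k$ gives, for each fixed $k$,
$$
X_k=P+te_4v(z_k)^T+o(t),
$$
where
$$
z_1=e_1,\qquad z_{k+1}=z_k+\sum_j\omega^j\max\{-\langle z_k,u_j\rangle,0\}\,u_j.
$$
Indeed, $z_{k+1}$ is a convex combination of $z_k$ and its projections onto the half-planes $\langle z,u_j\rangle\ge0$. So $z_k$ stays in the first quadrant of the unit disc, and the last three entries of $v(z_k)$ stay positive.

In complex notation, $z_{k+1}=z_k(1-\alpha_k+\mathrm i\beta_k)$, where
$$
\alpha_k=\sum\omega^j\sin^2\psi_j,\qquad \beta_k=\sum\omega^j\sin\psi_j\cos\psi_j,\qquad \psi_j=jh-\arg z_k,
$$
and the sums run over the indices with $\psi_j>0$. Let $j$ be the first such index, if there is one. The first two terms of $\alpha_k$ total at most $\beta_k\tan2h$. If there are further terms, they total at most $2\omega^{j+2}$, while $\beta_k\ge\omega^{j+1}\sin h\cos2h$. Therefore
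$$
\alpha_k\le\kappa\beta_k,\qquad \kappa=\tan2h+\frac{2\omega}{\sin h\cos2h}.
$$
Since $\alpha_k,\beta_k\le1/2$, each step multiplies the modulus by at least $e^{-2\alpha_k}$ and increases the argument by at least $\beta_k/2$. The argument never exceeds a right angle. Hence $\sum\beta_k\le4$, and $\|z_k\|\ge e^{-8\kappa}$ for all $k$.

By item 2 of Theorem 3.3, $\|X_k-X_\infty\|\le Cc^kt$ uniformly for small $t$. Letting $t\to0$ and then $k\to\infty$, we obtain from (21)
$$
\liminf_{t\downarrow0}\frac{\|X_\infty-\pi(A_t)\|}{\|A_t-\pi(A_t)\|}\ge e^{-8\kappa}\sqrt{1-2\omega}.
$$
The right side approaches $1$ if we take $q$ large and then $\omega$ small. So the constant in item 1 of Theorem 3.3 is optimal, and the first estimate in (2) can fail at transversal boundary points.

## 5 Conclusion

Alternating projections for nonnegative low rank approximation need neither a good starting point nor an angle condition. AP and safeguarded TAP converge linearly for every input, and they obey uniform bounds of optimal order. The limit need not solve (1), but its distance from a solution is controlled by (6) and, sharply, by Theorem 3.3.

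One case remains open. If the limit of unmodified TAP has a zero row, a zero column and rank below $r$, we have proved convergence but not a linear rate. We do not know whether the safeguard is needed there.

## Appendix: Proofs of the Lemmas

We omit the index $k$ when only one step is involved.

### A.1 Proof of Lemma 3.4

Since $X\in T_k\subseteq L_k$, we have $P_{L_k}Y=X+H$. The matrix $S$ is orthogonal to $T_k$, and $R$ is the discarded part of an SVD of $X+H$. Thus
$$
X^TS=0,\qquad SX^T=0,\qquad X_{k+1}^TR=0,\qquad RX_{k+1}^T=0. \tag{22}
$$
As $X$ has rank at most $r$, the optimality of truncation gives $\|R\|\le\|H\|$. Together with $\|H\|^2+\|S\|^2=\delta^2$, this proves the first two parts of (8). The third follows from $\|X_{k+1}\|^2\le\|Y\|^2=\|X\|^2-\delta^2$.

By (22),
$$
\Gamma_{k+1}+RR^T=(X+H)(X+H)^T=\Gamma_k+NX^T+XN^T+HH^T.
$$
Substituting $X=Y-N$ gives (9) with $F=HH^T-RR^T-2NN^T$. The eigenvalues of $F$ lie in $[-3\delta^2,\delta^2]$. ∎

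### A.2 Proof of Lemma 3.5

The matrices $\Gamma_k$ are bounded and $\sum\|F_k\|_2<\infty$. By (9), the series $\sum(N_kY_k^T+Y_kN_k^T)$ has bounded partial sums. Its terms are entrywise nonnegative, so it converges absolutely. Consequently
$$
\sum\|N_kY_k^T\|<\infty,\qquad \sum\|\Gamma_{k+1}-\Gamma_k\|<\infty,
$$
and $\Gamma_k$ has a limit $\Gamma_\infty$. By transposition, $\sum\|Y_k^TN_k\|<\infty$. Since $\sum\delta_k^2<\infty$, also $\sum\|X_k^TN_k\|<\infty$.

Using (22), we find
$$
\Gamma_{k+1}X_{k+1}-\Gamma_kX_k=(\Gamma_{k+1}-\Gamma_k)(X_k+H_k)+X_kX_k^TN_k.
$$
The right side is absolutely summable, so $\Gamma_kX_k$ has a limit $Z$.

Any cluster point $X$ of the bounded sequence $X_k$ satisfies $XX^T=\Gamma_\infty$ and $\Gamma_\infty X=Z$. The first equation shows that $X$ and $\Gamma_\infty$ have the same range. The second then gives $X=\Gamma_\infty^\dagger Z$. So there is only one cluster point, and the sequence converges. The limit lies in $\mathcal F$ because $\delta_k\to0$. Summing (9) from $k$ to infinity gives (10). ∎

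### A.3 Proof of Lemma 3.6

We may assume $\delta>0$. Write $Y_k-X_{k+1}=(Y_k-Y_{k+1})+N_{k+1}$. The inner product of the two summands is $\langle Y_k,N_{k+1}\rangle\ge0$. Hence
$$
\delta_{k+1}^2+\|Y_{k+1}-Y_k\|^2\le\|Y_k-X_{k+1}\|^2,
$$
and it suffices to bound the right side.

Let $\Pi$ be the space of matrices whose columns lie in the range of $(U\ \ Q)$ and whose rows lie in the range of $(V\ \ \hat Q)$. A completed step truncates $P_\Pi Y$. It therefore returns a matrix nearest to $Y$ among those of rank at most $r$ in $\Pi$. Both $UU^TY$ and $YVV^T$ belong to this set. So for completed steps, and also for exact steps,
$$
\|Y-X_{k+1}\|^2\le\delta^2-\max\{\|U^TN\|^2,\|NV\|^2\}\le\delta^2-\tfrac12g^2.
$$

Now consider a plain step with $\sigma=\sigma_r(X)\ge4\delta$. In orthonormal bases extending $U$ and $V$,
$$
X+H=\begin{pmatrix}\Sigma+H_{11}&H_{12}\\H_{21}&0\end{pmatrix},\qquad \|H\|=g.
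$$
Replacing the zero block by $H_{21}(\Sigma+H_{11})^{-1}H_{12}$ produces a matrix of rank $r$. Thus
$$
\|R\|\le\frac{g^2}{2(\sigma-\delta)}\le\frac{2g^2}{3\sigma}\le\frac{g^2}{6\delta}.
$$
Since $\|Y-X_{k+1}\|\le\|S\|+\|R\|$, this proves (12). An exact step gives a value of $\|Y-X_{k+1}\|$ that is no larger, so (12) holds for it too. Finally, $\|S\|^2=\delta^2-g^2$, whence
$$
(\|S\|+\|R\|)^2\le\delta^2-g^2+\tfrac13g^2+\tfrac1{36}g^2\le\delta^2-\tfrac12g^2. \qquad ∎
$$

### A.4 Proof of Lemma 3.7

We have $\|\nu_i\|^2=-\langle\nu_i,x_i\rangle$, and $x_i$ lies in the range of $V$. Since $\|NV\|\le g$, this gives (13).

The entrywise absolute value of $X$ is $|X|=X+2N$. The terms of the sum $N^T|X_J|=\sum_i\nu_i|x_{i,J}|^T$ are nonnegative matrices, so their mutual inner products are nonnegative. Hence the left side of (14) is at most
$$
\big\|N^T|X_J|\big\|\le\|N^TUU^TX_J\|+2\|N^TN_J\|\le g\|X_J\|+2\delta^2.
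$$

Now apply Hölder's inequality, then (13) with the Cauchy–Schwarz inequality, and then (14) with all columns:
$$
\frac{\delta^3}{\sqrt m}\le\sum_i\|\nu_i\|^3\le\|NV\|\Big(\sum_i\|\nu_i\|^2\|x_i\|^2\Big)^{1/2}\le g\big(g\|A\|+2\delta^2\big).
$$
So either $\delta^3\le2\sqrt m\,\|A\|g^2$ or $\delta\le4\sqrt m\,g$. Since $\delta\le\|A\|$, both cases give $\delta^3\le16m\|A\|g^2$. By transposition, the same holds with $n$ in place of $m$. ∎

### A.5 Proof of Lemma 3.8

Steps with $\delta_j=0$ contribute nothing. For the other steps, put $\Delta_j=\delta_j^2-\delta_{j+1}^2$. By (11),
$$
\frac{\delta_j^3}{2K}\le\Delta_j\le2\delta_j(\delta_j-\delta_{j+1}).
$$
This gives (16) and, by summation, the bound on $E_k$.

Using (11) again, together with $a^4-b^4\le4a^3(a-b)$ for $a\ge b\ge0$, we get
$$
\|Y_{j+1}-Y_j\|\le\sqrt{\Delta_j}\le\sqrt{2K}\,\delta_j^{-3/2}\Delta_j\le4\sqrt{2K}\big(\sqrt{\delta_j}-\sqrt{\delta_{j+1}}\big).
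$$
For finite $l$, sum over $j$ and add $\|N_k\|+\|N_l\|\le2\delta_k$. The case $l=\infty$ follows by passing to the limit. ∎

### A.6 Proof of Lemma 3.9

The matrix $B$ is orthogonal to every matrix of the form $XM$ or $MX$. Since $WW^\dagger W=W$, it follows that
$$
\langle B,W\rangle=\langle B,(W-X)W^\dagger(W-X)\rangle.
$$
This proves (17).

Write $\tau=\tau(W)$. From $X_{k+1}-X_k=N-S-R$, together with (8), (17) and (22), we obtain
$$
d_{k+1}^2-d_k^2\le-\delta^2-2\langle N,W\rangle+\frac2\tau\big(\|S\|d_k^2+\|R\|d_{k+1}^2\big).
$$
Since $W\ge0$, we have $\|Y-W\|^2\le d_k^2-\delta^2$. Therefore
$$
d_{k+1}^2\le3\big(\|Y-W\|^2+\|S\|^2+\|R\|^2\big)\le3d_k^2.
$$
Finally, $2(\|S\|+3\|R\|)\le2\sqrt{10}\,\delta\le7\delta$, which gives (18). ∎

### A.7 Proof of Lemma 3.10

We may assume that all $\delta_k$ are positive. Below, $k$ is large, and $C$ denotes constants that may depend on the sequence but not on $k$. By (15) and Lemma 3.8,
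$$
E_k\le64p\|A\|\delta_k. \tag{23}
$$
We claim that
$$
\delta_k^3\le C\sqrt{E_k}\,g_k^2. \tag{24}
$$
Since $\delta_k\le\sqrt{E_k}$, this holds whenever $\delta_k\le Cg_k$.

Use the notation of Lemma 3.7, and choose a row $i$ with $\|\nu_i\|\ge\delta/\sqrt m$.

*Case 1: row $i$ of $X_\infty$ is nonzero.* Then $\|x_i\|\ge1/C$. Inequality (14) with all columns gives $\delta\le C(g+\delta^2)$. Since $\delta\to0$, we get $\delta\le Cg$, and (24) follows.

*Case 2: row $i$ of $X_\infty$ is zero.* Let $J$ be the set of zero columns of $X_\infty$. The diagonal entries in the transposed form of (10) give
$$
\|X_J\|^2\le3nE_k.
$$
For $j\notin J$, choose $i'$ with $(X_\infty)_{i'j}>0$. Since $(X_\infty X_\infty^T)_{ii'}=0$, (10) and (23) give $(XX^T)_{ii'}\le C\delta$. Also $\|YY^T-XX^T\|\le2\|A\|\delta$. As $Y\ge0$, it follows that
$$
Y_{ij}Y_{i'j}\le(YY^T)_{ii'}\le C\delta.
$$
The entry $Y_{i'j}$ has a positive limit. Hence $|X_{ij}|\le Y_{ij}+\delta\le C\delta$ for all $j\notin J$.

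Use this bound for the columns outside $J$, and (14) for the columns in $J$. We obtain
$$
\|\nu_i\|\,\|x_i\|\le g\sqrt{3nE_k}+C\delta^2.
$$
By (13),
$$
m^{-3/2}\delta^3\le\|\nu_i\|^3\le g\,\|\nu_i\|\,\|x_i\|\le g^2\sqrt{3nE_k}+Cg\delta^2.
$$
One of the last two terms is at least half of the left side. The first alternative is (24), and the second gives $\delta\le Cg$. This proves the claim.

Now fix a large $k$. Since $E_j\le E_k$ for $j\ge k$, (24) allows us to apply Lemma 3.8 with $l=\infty$ and $K=C\sqrt{E_k}$. It gives $E_k\le4C\sqrt{E_k}\,\delta_k$, that is, $E_k\le16C^2\delta_k^2$. ∎

### A.8 Proof of Lemma 3.11

We may assume that all $\delta_k$ are positive and, by transposition, that $X_\infty$ has no zero column. Choose $\gamma>0$ such that every column sum of $X_\infty$ is at least $2\gamma$. Put
$$
C_0=\sqrt r+2m\|A\|/\gamma,\qquad M=7C_0^2.
$$

Fix a large $k$. Write $\sigma_j=\sigma_j(X_k)$, with $\sigma_{r+1}=0$, and put $\eta_j=\delta_k+\sigma_{j+1}$. The inequality $\sigma_j\ge M\eta_j$ holds for $j=\operatorname{rank}X_\infty$. Let $s\le r$ be the largest index for which it holds. For $s<j\le r$ we have $\eta_{j-1}=\delta_k+\sigma_j\le(M+1)\eta_j$. Since $\eta_r=\delta_k$,
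$$
\eta:=\eta_s\le(M+1)^r\delta_k. \tag{25}
$$

Let $B$ be an SVD of $X_k$ truncated to $s$ terms. Its entries are at least $-\eta$, and $\|X_k-B\|\le\sqrt r\,\eta$. By (25), its column sums are at least $\gamma$ when $k$ is large. Define
$$
W=\Big(I+\frac{2\eta}{\gamma}\mathbf 1\mathbf 1^T\Big)B.
$$
Every entry of $W$ is at least $\eta$, and $\|X_k-W\|\le C_0\eta$. All singular values of the left factor are at least $1$. So $W$ has rank $s$, and $\tau(W)\ge\sigma_s\ge M\eta$.

Apply (18) with this $W$, noting that $\langle N_l,W\rangle\ge\eta\delta_l$. Whenever $d_l\le C_0\eta$, we get
$$
d_{l+1}^2\le d_l^2-\delta_l^2-2\eta\delta_l+\frac{7C_0^2}{M}\eta\delta_l\le d_l^2-\delta_l^2.
$$
By induction, this holds for all $l\ge k$. Summing and using (25) gives
$$
E_k\le C_0^2\eta^2\le C_0^2(M+1)^{2r}\delta_k^2. \qquad ∎
$$
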